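\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the necessary conditions for second-order weak sharp minima of nonconvex set-constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Ouyang, Ye and Zhang obtained necessary conditions for second-order weak sharp minima under metric subregularity, in terms of directional M-multipliers and the lower generalized support function. This paper gives a short, self-contained proof of their theorem. One lemma on nearest points and one quadratic penalty argument handle the outer second-order tangent set and the asymptotic second-order tangent cone together. No variational principle and no calculus of normal cones is used. The proof also improves the factor $(1-2\varepsilon)^2$ in the theorem to the optimal factor $1-\varepsilon^2$.

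\medskip
\noindent{\bf Key words.} second-order weak sharp minima, lower generalized support function, second-order tangent sets, metric subregularity, quadratic penalty
\end{abstract}

\section{Introduction}

We consider the set-constrained optimization problem
\begin{equation}\label{op}
\min f(x)\quad\text{s.t.}\quad g(x)\in K,
\end{equation}
with $C^2$ mappings $f:\R^n\to\R$, $g:\R^n\to\R^m$ and a closed set $K\subset\R^m$. Since $K$ need not be convex, the model covers complementarity constraints as well as conic ones.

Write $\Phi:=g^{-1}(K)$ for the feasible set, $S$ for the set of optimal solutions, and $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$ for the Lagrangian. A point $\bar x\in\Phi$ is a \emph{local second-order weak sharp minimizer} with constants $\kappa,\delta>0$ if
\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\kappa\dist(x,S)^2\qquad\forall x\in\Phi\cap B_\delta(\bar x),
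\end{equation}
where the ball $B_\delta(\bar x)$ is open.

For convex $K$, necessary conditions for \eqref{growth} under Robinson's constraint qualification are given by Bonnans and Shapiro \cite[Theorems 3.145 and 3.148]{BS}. For nonconvex $K$, Gfrerer, Ye and Zhou \cite[Theorem 2]{GYZ} proved a second-order condition for local minimizers under the metric subregularity constraint qualification (MSCQ), introducing the lower generalized support function to state it. That condition is applied to structured problems in \cite{B1,B2}. Ouyang, Ye and Zhang \cite{OYZ} added a companion condition on the asymptotic second-order tangent cone. The main theorem of Ma, Ouyang, Ye and Zhang \cite[Theorem 3.8]{MOYZ} extends both conditions to second-order weak sharp minima.

The proof in \cite{MOYZ} first derives two implicit conditions, using \cite[Lemmas 3.144 and 3.147]{BS} and \cite[Theorem 4.2]{OYZ}. It then takes the multipliers from \cite[Proposition 4.6]{OYZ}, which contains the main difficulty. The approach of \cite{GYZ,OYZ} to such multipliers is through normal cone calculus. Its tools include a preimage rule with bounded multipliers \cite[Lemma 2.6]{OYZ} and estimates of the normal cones to second-order tangent sets (\cite[Lemma 3]{GYZ}, \cite[Lemma 2.4]{OYZ}). These estimates rest in turn on the approximation of normals under set convergence \cite[Exercise 6.18]{RW}.

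The purpose of this paper is to prove the whole of \cite[Theorem 3.8]{MOYZ} from Taylor's formula, compactness, and the vanishing of the gradient at an unconstrained minimizer. The key observation is that a nearest point in a second-order tangent set of $K$ can be \emph{chosen} so that the residual is also a directional normal to $K$. In a quadratic penalty problem, the scaled residual therefore lies in both of the normal cones that the theorem requires. A single inequality shows that the penalty problem is solvable and that this vector is bounded. The resulting Theorem \ref{main} assumes MSCQ only in the direction considered, and has the best possible constant.

Several ingredients are borrowed. The plan of seeking multipliers for a linear objective over the second-order tangent set comes from \cite{GYZ}. So do the distance formula \eqref{distformula} and the argument for the error bound \eqref{eb}; see \cite[Lemma 2 and Proposition 5]{GYZ} and \cite[Proposition 2.7]{OYZ}. Proposition \ref{primal} follows the argument for \cite[Theorem 3.3]{MOYZ}. Describing both tangent sets by one parameter goes back to Penot \cite{Penot}. Penalty proofs of first-order multiplier rules are classical \cite{McShane,BO,Mord}, as is the use of a coercive perturbation in place of Ekeland's principle \cite{HU}. Everything that is needed from these sources is proved below.

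Section 2 fixes the notation and proves the nearest point lemma. Section 3 proves the theorem and adds a consequence for the classical support function. Section 4 concludes.

\section{Notations and Preliminary Results}

Norms are Euclidean, and $\dist(z,\emptyset)=\inf\emptyset=+\infty$. The polar cone and the support function of a set $A$ are denoted by $A^\circ$ and $\sigma_A$. For a closed set $A$, a point $a\in A$ and a direction $h$, the tangent cone and the Fr\'echet, limiting and directional limiting normal cones are
\begin{align*}
T_A(a)&:=\{v\mid \exists\, t_k\downarrow0,\ v_k\to v \text{ with } a+t_kv_k\in A\},\\
\hat N_A(a)&:=\{\lambda\mid \langle\lambda,a'-a\rangle\le o(\|a'-a\|)\text{ for }a'\in A\},\\
N_A(a)&:=\{\lambda\mid \exists\, a_k\to a,\ \lambda_k\to\lambda\text{ with }\lambda_k\in\hat N_A(a_k)\},\\
N_A(a;h)&:=\{\lambda\mid \exists\, t_k\downarrow0,\ h_k\to h,\ \lambda_k\to\lambda\text{ with }\lambda_k\in\hat N_A(a+t_kh_k)\}.
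\end{align*}
Here $\hat N_A$ is empty outside $A$. The cone $N_A(a;h)$ is closed, being an upper limit of sets. The proximal normal cone $N^P_A(a)$ consists of the vectors $\tau(z-a)$, where $\tau\ge0$ and $a$ is a nearest point of $A$ to $z$. For such $z$ we have $2\langle z-a,a'-a\rangle\le\|a'-a\|^2$ for all $a'\in A$, so
\begin{equation}\label{prox}
N_A^P(a)\subset\hat N_A(a)\subset T_A(a)^\circ.
\end{equation}
The $\varepsilon$-proximal normal cone is $N_A^{P,\varepsilon}(a):=\{v\mid\dist(v,N_A^P(a))\le\varepsilon\|v\|\}$. The critical cone of \eqref{op} at $x\in\Phi$ is
\[
C(x):=\{d\mid\nabla g(x)d\in T_K(g(x)),\ \nabla f(x)d\le0\}.
\]

\begin{definition}[Second-order Tangent Sets \cite{BS,Penot}]
For $\theta\in\{0,1\}$, let $(t,s)\to_\theta0$ mean that $t,s>0$, $t\to0$, $s/t\to0$ and $t^2/(2s)\to\theta$. Put
\[
T_A^{[\theta]}(a;h):=\{v\mid\exists\,(t_k,s_k)\to_\theta0,\ v_k\to v\text{ with }a+t_kh+s_kv_k\in A\}.
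\]
The \emph{outer second-order tangent set} is $T_A^2(a;h):=T_A^{[1]}(a;h)$, and the \emph{asymptotic second-order tangent cone} is $T_A''(a;h):=T_A^{[0]}(a;h)$.
\end{definition}

These are the sets of \cite[Definition 2.1]{MOYZ}. For $\theta=1$, absorb the factor $2s_k/t_k^2\to1$ into $v_k$. For $\theta=0$, write $s_k=\frac12t_kr_k$, so that $r_k\to0$ and $t_k/r_k\to0$. In both cases $t^2=O(s)$, so Taylor's formula for a $C^2$ mapping $G$ reads
\begin{equation}\label{taylor}
G(x+td+sw')=G(x)+t\nabla G(x)d+s\big(\nabla G(x)w+\theta\nabla^2G(x)(d,d)\big)+o(s)
\end{equation}
as $(t,s)\to_\theta0$ and $w'\to w$.

\begin{definition}[Directional Metric Subregularity \cite{Gfr}]
MSCQ holds at $x\in\Phi$ \emph{in direction} $d$ if there are $\mu,\rho>0$ such that
\begin{equation}\label{mscq}
\dist(x+u,\Phi)\le\mu\dist(g(x+u),K)
\end{equation}
whenever $\|u\|\le\rho$ and $\big\|\|d\|u-\|u\|d\big\|\le\rho\|u\|\|d\|$. The case $d=0$ is called MSCQ at $x$.
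\end{definition}

For fixed $w$, inequality \eqref{mscq} applies to $u=td+sw$ once $t$ and $s/t$ are small. The next lemma is the only fact about second-order tangent sets that we need.

\begin{lemma}[Nearest Points]\label{near}
Let $A$ be closed, $a\in A$ and $T:=T_A^{[\theta]}(a;h)$. For every $z$,
\begin{equation}\label{distformula}
\dist(z,T)=\liminf_{(t,s)\to_\theta0}\frac{\dist(a+th+sz,A)}{s}.
\end{equation}
If this number is finite, then $z$ has a nearest point $v$ in $T$ such that $z-v\in N_A(a;h)$. In particular, $T$ is closed.
\end{lemma}

\begin{proof}
Call the lower limit $\ell$. The definition of $T$ gives $\ell\le\|z-v\|$ for every $v\in T$, so $\ell\le\dist(z,T)$. Suppose that $\ell<\infty$. Choose $(t_k,s_k)\to_\theta0$ realizing $\ell$, and let $a+t_kh+s_kv_k$ be a nearest point of $A$ to $a+t_kh+s_kz$. Then $\|z-v_k\|\to\ell$, and by \eqref{prox},
\[
z-v_k\in\hat N_A\big(a+t_k(h+\tfrac{s_k}{t_k}v_k)\big).
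\]
Any cluster point $v$ of the bounded sequence $\{v_k\}$ therefore satisfies $v\in T$, $\|z-v\|=\ell$ and $z-v\in N_A(a;h)$.
\end{proof}

\section{Necessary optimality conditions for second-order weak sharp minima}

We begin with an implicit condition, which needs no constraint qualification.

\begin{proposition}\label{primal}
Let $\bar x\in\Phi$ satisfy \eqref{growth}, and let $x\in S\cap B_\delta(\bar x)$, $d\in C(x)$ and $\theta\in\{0,1\}$. Then for every $w\in T_\Phi^{[\theta]}(x;d)$,
\begin{equation}\label{alpha}
\nabla f(x)w\ge\alpha:=\theta\big(2\kappa\dist(d,T_S(x))^2-\nabla^2f(x)(d,d)\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $x_k=x+t_kd+s_kw_k\in\Phi$ with $(t_k,s_k)\to_\theta0$ and $w_k\to w$. Let $x+t_kh_k$ be a nearest point of the closed set $S$ to $x_k$. As $x\in S$, the sequence $\{h_k\}$ is bounded, and we may assume $h_k\to h\in T_S(x)$. Since $f(x)\le f(\bar x)$ and $\nabla f(x)d\le0$, relations \eqref{growth} and \eqref{taylor} give, for large $k$,
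\[
\kappa t_k^2\big(\|d-h\|^2+o(1)\big)\le f(x_k)-f(x)\le s_k\big(\nabla f(x)w+\theta\nabla^2f(x)(d,d)+o(1)\big).
\]
Divide by $s_k$, let $k\to\infty$, and use $\|d-h\|\ge\dist(d,T_S(x))$.
\end{proof}

The explicit conditions involve the following function.

\begin{definition}[Lower Generalized Support Function {\cite[Definition 7]{GYZ}}]\label{lgsf}
For a nonempty closed set $T\subset\R^m$ and a set $A\subset\R^m$, put
\[
\hat\sigma_{T,A}(\lambda):=\liminf_{\lambda'\to\lambda}\ \inf\{\langle\lambda',u\rangle\mid u\in T\cap A,\ \lambda'\in N_T(u)\},
\]
where, as usual, $\lambda'=\lambda$ is allowed. We write $\hat\sigma_T$ for $\hat\sigma_{T,\R^m}$.
\end{definition}

As in \cite{MOYZ}, the set of directional M-multipliers is
\[
\Lambda(x;d):=\{\lambda\in N_K(g(x);\nabla g(x)d)\mid\nabla_xL(x,\lambda)=0\},
\]
and we put
\[
\Theta(x;d):=\nabla g(x)T_\Phi''(x;d),\qquad
\Omega(x;d):=\nabla g(x)T_\Phi^2(x;d)+\nabla^2g(x)(d,d).
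\]

\begin{theorem}\label{main}
Let $\bar x\in\Phi$ satisfy \eqref{growth}, let $x\in S\cap B_\delta(\bar x)$ and $d\in C(x)$, and suppose that MSCQ holds at $x$ in direction $d$.
\begin{enumerate}[{\rm(i)}]
\item There is $\lambda\in\Lambda(x;d)$ such that, for every $A\supset\Theta(x;d)$,
\[
\hat\sigma_{T_K''(g(x);\nabla g(x)d),A}(\lambda)\le0.
\]
\item If $T_K^2(g(x);\nabla g(x)d)\ne\emptyset$, there is $\lambda\in\Lambda(x;d)$ such that, for every $B\supset\Omega(x;d)$,
\begin{equation}\label{second}
\nabla_{xx}^2L(x,\lambda)(d,d)-\hat\sigma_{T_K^2(g(x);\nabla g(x)d),B}(\lambda)\ge2\kappa\dist(d,T_S(x))^2.
\end{equation}
\item If $d\in N_S^{P,\varepsilon}(x)$ with $\varepsilon\in[0,1]$, the right side of \eqref{second} is at least $2\kappa(1-\varepsilon^2)\|d\|^2$.
\end{enumerate}
\end{theorem}

This contains every assertion of \cite[Theorem 3.8]{MOYZ}. That theorem assumes MSCQ at $\bar x$, which implies MSCQ in all directions at all feasible points of some ball $B_{\delta'}(\bar x)$ with $0<\delta'<\delta$. Its conclusions for $x\in S\cap B_{\delta'}(\bar x)$ are (i) and (ii), including the case $A=B=\R^m$, and the variant of \eqref{second} with right side $2\kappa(1-2\varepsilon)^2\|d\|^2$ for $d\in C(x)\cap N_S^{P,\varepsilon}(x)$ and $\varepsilon\in[0,1/2)$. The variant follows from (iii), because $1-\varepsilon^2-(1-2\varepsilon)^2=\varepsilon(4-5\varepsilon)\ge0$.

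\begin{proof}[Proof of Theorem \ref{main}]
Take $\theta=0$ for (i) and $\theta=1$ for (ii). Let $\alpha$ be as in \eqref{alpha}, and put
\begin{gather*}
c:=\nabla f(x)^T,\qquad J:=\nabla g(x),\qquad q:=\theta\nabla^2g(x)(d,d),\\
W:=T_\Phi^{[\theta]}(x;d),\qquad T:=T_K^{[\theta]}(g(x);Jd),\qquad N:=N_K(g(x);Jd).
\end{gather*}
The set $T$ is nonempty. For $\theta=1$ this is assumed. For $\theta=0$, since $Jd\in T_K(g(x))$, there are $t_k\downarrow0$ with $e_k:=\dist(g(x)+t_kJd,K)/t_k\to0$, and the choice $s_k:=t_k\sqrt{t_k+e_k}$ shows that $0\in T$.

\medskip
\emph{Step 1: an error bound.} Let $\psi(w):=\dist(Jw+q,T)$. By \eqref{taylor} applied to $g$, the function $\psi$ vanishes on $W$. For any $w\in\R^n$, \eqref{mscq} and \eqref{taylor} give
\[
\dist(x+td+sw,\Phi)\le\mu\dist\big(g(x)+tJd+s(Jw+q),K\big)+o(s).
\]
Dividing by $s$ and using \eqref{distformula} on both sides, we obtain
\begin{equation}\label{eb}
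\dist(w,W)\le\mu\psi(w)\qquad\forall w\in\R^n.
\end{equation}
Thus the closed set $W$ is nonempty and equals $\psi^{-1}(0)$.

\medskip
\emph{Step 2: penalization.} Fix $\eta\in(0,1]$, put $M:=\mu(\|c\|+1)$, and define
\[
\varphi(w):=\langle c,w\rangle+\eta\sqrt{1+\|w\|^2},\qquad F_k(w):=\varphi(w)+\tfrac k2\psi(w)^2\quad(k=1,2,\dots).
\]
Let $\hat w$ denote a nearest point of $W$ to $w$. Since $\varphi$ is Lipschitz with constant $\|c\|+1$, \eqref{eb} yields
\begin{equation}\label{key}
F_k(w)\ge\varphi(\hat w)+\tfrac k2\psi(w)^2-M\psi(w).
\end{equation}
By Proposition \ref{primal}, $\varphi(\hat w)\ge\alpha+\eta\|\hat w\|$. Hence an upper bound on $F_1(w)$ bounds $\|\hat w\|$ and $\psi(w)$, and so also $\|w\|\le\|\hat w\|+\mu\psi(w)$. As $F_k\ge F_1$ with equality on $W$, each $F_k$ has a minimizer $w_k$ on $\R^n$, and the sequence $\{w_k\}$ is bounded. Moreover $F_k(w_k)\le F_k(\hat w_k)=\varphi(\hat w_k)$, so \eqref{key} gives $k\psi(w_k)\le2M$.

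Let $v_k$ be the nearest point of $T$ to $Jw_k+q$ provided by Lemma \ref{near}. By that lemma and \eqref{prox},
\[
\lambda_k:=k(Jw_k+q-v_k)\in N\cap\hat N_T(v_k),\qquad\|\lambda_k\|=k\psi(w_k)\le2M.
\]
The smooth function $w\mapsto\varphi(w)+\frac k2\|Jw+q-v_k\|^2$ lies above $F_k$ and agrees with it at $w_k$. It is therefore minimized at $w_k$, and $\nabla\varphi(w_k)^T+J^T\lambda_k=0$.

\medskip
\emph{Step 3: passage to the limit.} Let $(w^\eta,\lambda^\eta)$ be a cluster point of $\{(w_k,\lambda_k)\}$. Since $\psi(w_k)\to0$, we have $w^\eta\in W$, and $v_k\to u^\eta:=Jw^\eta+q$ along the corresponding subsequence. Thus
\begin{equation}\label{approx}
\lambda^\eta\in N\cap N_T(u^\eta),\qquad\|\lambda^\eta\|\le2M,\qquad
c+J^T\lambda^\eta=-\frac{\eta\,w^\eta}{\sqrt{1+\|w^\eta\|^2}}.
\end{equation}
Taking the inner product of the last equation with $w^\eta$ and using Proposition \ref{primal}, we find
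\begin{equation}\label{value}
\langle\lambda^\eta,u^\eta-q\rangle=\langle J^T\lambda^\eta,w^\eta\rangle\le-\langle c,w^\eta\rangle\le-\alpha.
\end{equation}
As $M$ does not depend on $\eta$, the vectors $\lambda^\eta$ have a cluster point $\lambda\in N$ as $\eta\downarrow0$. By \eqref{approx}, $\|c+J^T\lambda^\eta\|\le\eta$, so $\lambda\in\Lambda(x;d)$. Every set $A\supset JW+q$ contains all the points $u^\eta$. Hence \eqref{approx}, \eqref{value} and Definition \ref{lgsf} give
\[
\hat\sigma_{T,A}(\lambda)\le\langle\lambda,q\rangle-\alpha
=\theta\big(\nabla_{xx}^2L(x,\lambda)(d,d)-2\kappa\dist(d,T_S(x))^2\big).
\]
The set $JW+q$ is $\Theta(x;d)$ for $\theta=0$ and $\Omega(x;d)$ for $\theta=1$. This proves (i) and (ii).

\medskip
For (iii), let $h\in T_S(x)$ and $p\in N_S^P(x)$. Then $\langle h,p\rangle\le0$ by \eqref{prox}, so
\[
\|d-h\|^2+\|d-p\|^2=\|d\|^2+\|d-h-p\|^2-2\langle h,p\rangle\ge\|d\|^2.
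\]
Taking the infimum over $h$ and $p$ gives $\dist(d,T_S(x))^2+\varepsilon^2\|d\|^2\ge\|d\|^2$.
\end{proof}

The following example shows that the factor $1-\varepsilon^2$ cannot be increased.

\begin{example}
Let $f(x_1,x_2)=x_2^2$, $g(x_1,x_2)=x_1$ and $K=\R$. Then $S=\R\times\{0\}$, and \eqref{growth} holds at $\bar x=0$ with $\kappa=1$. The unit vector $d=(\varepsilon,\sqrt{1-\varepsilon^2})$ belongs to $C(0)\cap N_S^{P,\varepsilon}(0)$. The only multiplier is $\lambda=0$, and the left side of \eqref{second} at $x=0$ equals $2(1-\varepsilon^2)$.
\end{example}

We end with a by-product, which plays no part in the proof above. Lemma \ref{near} also yields conditions with the classical support function and the directional Clarke multipliers
\[
\Lambda^c(x;d):=\{\lambda\in\operatorname{cl}\operatorname{co}N_K(g(x);\nabla g(x)d)\mid\nabla_xL(x,\lambda)=0\}.
\]
In \cite[Theorem 3.9 and Corollary 3.10]{MOYZ} these conditions are proved under the directional Robinson constraint qualification. The weaker directional MSCQ is enough, by a separation argument familiar from exact penalization \cite{Burke}.

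\begin{corollary}
Under the assumptions of Theorem \ref{main}, let $\theta\in\{0,1\}$ and let $D$ be a nonempty convex subset of $T_K^{[\theta]}(g(x);\nabla g(x)d)$. Then there is $\lambda\in\Lambda^c(x;d)$ with
\[
\sigma_D(\lambda)\le\theta\big(\nabla_{xx}^2L(x,\lambda)(d,d)-2\kappa\dist(d,T_S(x))^2\big).
\]
\end{corollary}

\begin{proof}
Keep the notation of the previous proof. We first show that $T+N^\circ\subset T$, an inclusion known from \cite[Propositions 1 and 3]{GYZ} and \cite[Proposition 2.3]{OYZ}. For $h\in N^\circ$, $z\in\R^m$ and $v$ as in Lemma \ref{near},
\[
\dist(z+h,T)^2\le\|z-v+h\|^2\le\dist(z,T)^2+\|h\|^2.
\]
Starting at $z\in T$ and applying this $k$ times with step $h/k$ gives $\dist(z+h,T)^2\le\|h\|^2/k$ for all $k$. Hence $z+h\in T$.

By \eqref{alpha} and \eqref{eb}, $\langle c,w\rangle-\alpha\ge-M\psi(w)$ for all $w$. The convex set
\[
\{(Jw+q-v,\ \langle c,w\rangle-\alpha)\mid w\in\R^n,\ v\in D+N^\circ\}
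\]
is therefore disjoint from the open convex cone $\{(z,r)\mid r<-M\|z\|\}$. So some linear functional is nonnegative on the set and negative on the cone. Since the cone contains $(0,-1)$, the functional can be scaled to the form $\langle\lambda,z\rangle+r$. Then
\[
\langle c+J^T\lambda,w\rangle+\langle\lambda,q-v\rangle\ge\alpha\qquad\forall w\in\R^n,\ v\in D+N^\circ.
\]
This forces $c+J^T\lambda=0$, $\lambda\in N^{\circ\circ}=\operatorname{cl}\operatorname{co}N$ and $\sigma_D(\lambda)\le\langle\lambda,q\rangle-\alpha$.
\end{proof}

If $\Lambda^c(x;d)$ is a singleton, as it is under directional nondegeneracy, we may let $D$ run through the one-point subsets of $T$. The inequality then holds with $\sigma_T$ in place of $\sigma_D$, as in \cite[Corollary 3.11]{MOYZ}.

\section{Conclusions}

The necessary conditions of \cite[Theorem 3.8]{MOYZ} follow from a nearest point lemma and a quadratic penalty on the second-order linearized constraint. One argument serves both second-order tangent sets, whether or not the linearized problem attains its infimum. The condition for $\varepsilon$-proximal normals needs no separate proof: it follows, with the optimal constant, from the condition for arbitrary critical directions. The sufficient conditions in \cite[Section 4]{MOYZ} are independent of this theorem and are not treated here.

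\end{document}
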